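\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Identifiability from heterogeneity: short proofs for Bayesian
order-based learning of multiple DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

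\begin{document}
\maketitle

\begin{abstract}
\citet{CT} proved two theorems on learning several directed acyclic graph
(DAG) models with a shared causal ordering. The first says that a joint
order-based score can determine the ordering up to two permutations. The second
says that, for high-dimensional Gaussian data, their posterior distribution is
such a score and has diverging Bayes factors. We give simpler proofs of both
theorems under the same assumptions. The first is read off from the definition
of d-separation. The original proof of the second imports Meek's conjecture and
several lemmas on concentration and variable selection. We replace them with a
detour argument in moral graphs and one tail bound for the angle between
independent Gaussian vectors, both proved in full.
\end{abstract}

\section{Introduction}

We consider $K$ observational datasets on $p$ variables, each generated from its
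own DAG, where one causal ordering is consistent with all the graphs. A single
dataset reveals in general only a Markov equivalence class. Different classes
exclude different orderings, however, so pooling can leave very few candidates.
\citet{CT} made this precise. Their Theorem~1 gives a condition under which
exactly two orderings maximize a joint order-based score. Their Theorem~2 shows
that an empirical Bayes posterior for Gaussian DAG models is a score of this
kind in high dimensions. \citet{ZIO} later studied joint scores for count data
with $p$ fixed. We know of no other proofs of the two theorems.

The original proof of the identifiability theorem is already short. It rests on
the covered edge lemma of \citet{C95}, and hence on the characterization of
Markov equivalence by \citet{VP}. The proof of the high-dimensional theorem is
much longer. On the probabilistic side, it uses three families of concentration
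events, one of them a restricted eigenvalue event, which are controlled by two
lemmas of \citet{ZC}. It also uses a forward selection lemma of \citet{CCZ}. On
the graphical side, it uses the connectivity of equivalence classes under
covered edge reversals \citep{C95} and Meek's conjecture, which was proved by
\citet{C02}.

We prove the identifiability theorem from the definitions alone. For the
high-dimensional theorem, where most of the saving lies, we need only normal
sampling theory and three textbook facts about DAGs. Two observations make this
possible. First, underfitting at a node can be expressed through one sample
partial correlation, and a nonzero correlation can be controlled by two null
correlations. A single Beta tail therefore replaces all the concentration
bounds. Second, after a suitably chosen edge $y\to z$ is reversed, every new
edge in the relevant moral graphs can be bypassed through $y$. This gives the
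sequence of DAGs for which Meek's conjecture was invoked. The same sequence
yields score equivalence and keeps the in-degrees bounded.

Several ingredients come from earlier work. Edge reversal is the classical
operation on influence diagrams \citep{S86}. \citet{SAP} confined the edges it
creates to a chordal supergraph of the moral graph. \citet{MA} proposed using
reversals to compute minimal independence maps, and \citet{P11} corrected their
method and deduced a second proof of Meek's conjecture. Our rule for choosing
the edge is in essence that of \citet{C02}; what we add is a short verification
in place of a case analysis of active paths. Comparing parent sets through their
union and summing score changes along a sequence of DAGs follow \citet{CT} and
\citet{ZC}. The link between Gaussian score differences and partial correlations
was used by \citet{NHM}.

Sections~\ref{sec:ident} and~\ref{sec:bayes} state the results, and the
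supplement contains the complete proofs.

\section{Identifiability under joint order-based scores}\label{sec:ident}

\subsection{Preliminary}

All DAGs have node set $[p]=\{1,\dots,p\}$ with $p\ge3$. We write $|G|$ for the
number of edges of $G$ and $\Pa_j(G)$ for the parents of $j$. The \emph{family}
of $j$ is $\Pa_j(G)\cup\{j\}$. Every node counts as its own ancestor and
descendant. An ordering $\sigma\in\bbS^p$ lists the nodes as
$\sigma(1),\dots,\sigma(p)$, and $P_j^\sigma$ is the set of nodes listed before
$j$. We call $G$ and $\sigma$ \emph{consistent} if
$\Pa_j(G)\subseteq P_j^\sigma$ for all $j$.

An interior node of a path is a \emph{collider} if both its neighbors on the
path are its parents. A set $S$ \emph{blocks} the path if some interior
non-collider lies in $S$ or some collider has no descendant in $S$. Two sets of
nodes are \emph{d-separated} by $S$ if $S$ blocks every path between them. Let
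$\CI(G)$ be the set of d-separations of $G$. DAGs with equal $\CI(G)$ are
\emph{Markov equivalent}. The set $E_G^*$ of \emph{essential arrows} consists of
the edges shared by all DAGs Markov equivalent to $G$. For a random vector $\sX$
with conditional independence relations $\CI(\sX)$, we call $G$ an \emph{I-map}
if $\CI(G)\subseteq\CI(\sX)$, and we call $\sX$ \emph{faithful} to $G$ if
equality holds.

\subsection{Identifiability up to two permutations}

Let $G^{(1)},\dots,G^{(K)}$ be the true DAGs. The \emph{common ordering
assumption} is that some $\sigma^*$ is consistent with all of them. Let $\cA_k$
be the set of orderings consistent with at least one DAG Markov equivalent to
$G^{(k)}$. The members of $\cA=\bigcap_k\cA_k$ are called \emph{admissible}.

\begin{definition}[\citealp{CT}]\label{def:score}
A score $\psi^{(k)}\colon\bbS^p\to\bbR$ for source $k$ is \emph{score
equivalent} if its set of maximizers is $\cA_k$. A \emph{joint order-based
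score} is a function $\Psi=F(\psi^{(1)},\dots,\psi^{(K)})$ in which every
$\psi^{(k)}$ is score equivalent and $F\colon\bbR^K\to\bbR$ is strictly
increasing in each coordinate.
\end{definition}

Let $\sigma^\dagger$ be $\sigma^*$ with its first two entries exchanged, and put
\[
E_{\max}=\{\sigma^*(1)\to\sigma^*(3)\}\cup
\{\sigma^*(j)\to\sigma^*(j+1):2\le j\le p-1\}.
\]

\begin{theorem}[{\citealp[Theorem 1]{CT}}]\label{thm:ident}
Under the common ordering assumption, if
$E_{\max}\subseteq\bigcup_kE^*_{G^{(k)}}$, then every joint order-based score
satisfies $\arg\max_\sigma\Psi(\sigma)=\{\sigma^*,\sigma^\dagger\}$.
\end{theorem}
\begin{proof}
Deferred to Section~\ref{app:ident}.
\end{proof}

\section{Bayesian order-based learning for Gaussian DAG models}\label{sec:bayes}

\subsection{Model specification}

The data matrix $X^{(k)}$ has $n_k$ independent rows, each distributed as a
centered Gaussian vector $\sX^{(k)}$ with nonsingular covariance $\Sigma^{(k)}$.
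Let $R_j^{(k)}(S)$ be the residual sum of squares when column $j$ is regressed
on the columns in $S$. For hyperparameters $c_0,\gamma,\kappa>0$ and
$\alpha\in(0,1)$, put $\xi=c_0\log p+\frac12\log(1+\alpha/\gamma)$ and
\[
\phi_j^{(k)}(S)=-\xi|S|-\frac{\alpha n_k+\kappa}{2}\log R_j^{(k)}(S),
\qquad
\phi^{(k)}(G)=\sum_{j=1}^p\phi_j^{(k)}(\Pa_j(G)).
\]
For an integer $d\ge1$, let $\cG_p^\sigma(d)$ be the set of DAGs consistent with
$\sigma$ whose in-degrees are at most $d$. In the model of \citet{CT}, each
ordering is represented by its best DAG for each source, and the posterior is
\begin{equation}\label{eq:post}
\pi(\sigma)\propto\exp\Bigl(\sum_{k=1}^K\psi^{(k)}(\sigma)\Bigr),
\qquad
\psi^{(k)}(\sigma)=\max_{G\in\cG_p^\sigma(d)}\phi^{(k)}(G).
\end{equation}
The prior on orderings is uniform, so the $\alpha$-fractional Bayes factor is
$\mathrm{BF}^\alpha_{\sigma,\tau}=\pi(\sigma)/\pi(\tau)$.

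\subsection{High-dimensional results}

Let $(B_\sigma^{(k)})_{ij}$, $i\in P_j^\sigma$, be the coefficients of the
population regression of $\sX_j^{(k)}$ on its predecessors under $\sigma$. The
\emph{minimal I-map} $G_\sigma^{(k)}$ has an edge $i\to j$ for each nonzero
coefficient. Put $n=\min_kn_k$. The quantities $p$, $K$ and $d$ may grow with
$n$, subject to the following assumptions of \citet{CT}.
\begin{itemize}
\item[(A1)] For some $\underline\nu,\overline\nu>0$, which may depend on $n$,
and a constant $\delta_0>0$, the eigenvalues of every $\Sigma^{(k)}$ lie between
$\underline\nu/(1-\delta_0)^2$ and $\overline\nu/(1+\delta_0)^2$.
\item[(A2)] $\log K+d\log p=o(n)$ and $K=o(p)$, and every $G_\sigma^{(k)}$ has
in-degrees at most $d$.
\item[(A3)] $\kappa\le n$, $\sqrt{1+\alpha/\gamma}\le p$ and
$c_0\ge\rho(\alpha+1)+t$, with a constant $t>0$ and $\rho=O(d)$.
\item[(A4)] Every nonzero coefficient satisfies
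$(B_\sigma^{(k)})_{ij}^2\ge
16c_0\overline\nu^{\,2}\log p/(\alpha\underline\nu^2n)$.
\end{itemize}
\citet{CT} leave the constant in $\rho=O(d)$ unspecified and choose it
sufficiently large during their proof. We use the explicit value $\rho=4d+6$.

The next result charges an ordering $t\log p$ for each excess edge. Write
$m_k(\tau)=|G_\tau^{(k)}|-|G^{(k)}|$.

\begin{proposition}\label{prop:gap}
Let each $\sX^{(k)}$ be faithful to $G^{(k)}$, let (A1)--(A4) hold, and let
$n\ge4d+2$. With probability at least $1-3K/p^2$, the following hold for all
$k\in[K]$ and $\tau\in\bbS^p$.
\begin{itemize}
\item[(1)] $G_\tau^{(k)}$ is the unique maximizer of $\phi^{(k)}$ on
$\cG_p^\tau(d)$.
\item[(2)] If $\tau\in\cA_k$, then $m_k(\tau)=0$ and
$\psi^{(k)}(\tau)=\phi^{(k)}(G^{(k)})$. Otherwise $m_k(\tau)\ge1$ and
\[
\psi^{(k)}(\tau)\le\phi^{(k)}(G^{(k)})-t\,m_k(\tau)\log p.
\]
\end{itemize}
\end{proposition}
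\begin{proof}
Deferred to Section~\ref{app:gap}.
\end{proof}

\begin{theorem}[{\citealp[Theorem 2]{CT}}]\label{thm:bayes}
Under faithfulness, the common ordering assumption and (A1)--(A4), the following
hold with probability at least $1-p^{-1}$ once $n$ is large enough.
\begin{itemize}
\item[(1)] The posterior $\pi$ is a joint order-based score.
\item[(2)] For all $\sigma\in\cA$ and $\tau\notin\cA$, we have
$\mathrm{BF}^\alpha_{\sigma,\tau}\ge p^{\,t\sum_km_k(\tau)}\ge p^t$. In
particular, the Bayes factor diverges as $p\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Deferred to Section~\ref{app:bayes}.
\end{proof}

\begin{remark}[Assumptions]
The proof uses (A1) only to bound the condition number of $\Sigma^{(k)}$ by
$\overline\nu/\underline\nu$, and it needs only the first power of this ratio in
(A4). The rates in (A2) serve only to ensure $n\ge4d+2$ and $3K\le p$. The
condition $n_k=\Theta(n)$ imposed by \citet{CT} is not needed.
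\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Chang et~al.(2024)]{CCZ}
H.~Chang, J.~J. Cai and Q.~Zhou. Order-based structure learning without score
equivalence. \emph{Biometrika}, 111, 2024. arXiv:2202.05150.

\bibitem[Chang and Taskin(2026)]{CT}
H.~Chang and F.~Taskin. Leveraging heterogeneity for identifiability: Bayesian
order-based learning of multiple DAGs. arXiv:2605.15639, 2026.

\bibitem[Chickering(1995)]{C95}
D.~M. Chickering. A transformational characterization of equivalent Bayesian
network structures. In \emph{Uncertainty in Artificial Intelligence}, 1995.
arXiv:1302.4938.

\bibitem[Chickering(2002)]{C02}
D.~M. Chickering. Optimal structure identification with greedy search.
\emph{Journal of Machine Learning Research}, 3:507--554, 2002.

\bibitem[Fisher(1924)]{F24}
R.~A. Fisher. The distribution of the partial correlation coefficient.
\emph{Metron}, 3:329--332, 1924.

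\bibitem[Lauritzen et~al.(1990)]{LDLL}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence
properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.

\bibitem[Matzkevich and Abramson(1993)]{MA}
I.~Matzkevich and B.~Abramson. Deriving a minimal I-map of a belief network
relative to a target ordering of its nodes. In \emph{Uncertainty in Artificial
Intelligence}, 1993. arXiv:1303.1473.

\bibitem[Nandy et~al.(2018)]{NHM}
P.~Nandy, A.~Hauser and M.~H. Maathuis. High-dimensional consistency in
score-based and hybrid structure learning. \emph{Annals of Statistics}, 46,
2018. arXiv:1507.02608.

\bibitem[Pe\~na(2011)]{P11}
J.~M. Pe\~na. Finding consensus Bayesian network structures. \emph{Journal of
Artificial Intelligence Research}, 42, 2011. arXiv:1101.1715.

\bibitem[Shachter(1986)]{S86}
R.~D. Shachter. Evaluating influence diagrams. \emph{Operations Research},
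34:871--882, 1986.

\bibitem[Shachter et~al.(1990)]{SAP}
R.~D. Shachter, S.~K. Andersen and K.~L. Poh. Directed reduction algorithms and
decomposable graphs. In \emph{Uncertainty in Artificial Intelligence}, 1990.
arXiv:1304.1110.

\bibitem[Taskin et~al.(2026)]{ZIO}
F.~Taskin, J.~Choi and H.~Chang. ZIO: Order-based structure learning for
zero-inflated count data under data heterogeneity. arXiv:2611.11448, 2026.

\bibitem[Verma and Pearl(1990)]{VP}
T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In
\emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Zhou and Chang(2023)]{ZC}
Q.~Zhou and H.~Chang. Complexity analysis of Bayesian learning of
high-dimensional DAG models and their equivalence classes. \emph{Annals of
Statistics}, 51, 2023. arXiv:2101.04084.

\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE Supplementary material\end{center}

\section{Proofs}

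\subsection{Preliminary definitions and lemmas}\label{app:prelim}

This subsection is needed only for the results of Section~\ref{sec:bayes}.

\medskip\noindent\textbf{Standard facts.}
The first two facts below are from \citet{LDLL}, and the third is from
\citet{VP}.
\begin{itemize}
\item[(F1)] If $\sX$ has a density $f$, the following are equivalent: $G$ is an
I-map; $f(x)=\prod_jf(x_j\mid x_{\Pa_j(G)})$; each variable is independent of
its nondescendants given its parents.
\item[(F2)] For a set $A$ closed under taking parents, the \emph{moral graph} on
$A$ joins two nodes if both lie in the family of some member of $A$. Nodes $i$
and $j$ are d-separated by $S$ if and only if $S$ meets every path between them
in the moral graph on the ancestors of $S\cup\{i,j\}$.
\item[(F3)] Markov equivalence amounts to having the same adjacencies and the
same v-structures, that is, configurations $i\to j\leftarrow\ell$ with $i,\ell$
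nonadjacent.
\end{itemize}

\noindent\textbf{Minimal I-maps through moral graphs.}
Fix an ordering $\tau$ and label the nodes so that $\tau=(1,\dots,p)$. For a DAG
$G$, let $A_j(G)$ be the set of ancestors of $[j]$, and let $M_j(G)$ be the
moral graph on $A_j(G)$. Define a DAG $H(G)$ by including $i\to j$, for $i<j$,
when
\begin{equation}\label{eq:walk}
\text{$M_j(G)$ has a walk from $i$ to $j$ in which every step ends at a node
$\ge j$.}
\end{equation}
Such a walk exists exactly when some path from $i$ to $j$ in $M_j(G)$ avoids
$[j]\setminus\{i,j\}$. By (F2), this means that $[j]\setminus\{i,j\}$ does not
d-separate $i$ and $j$ in $G$. Note that every edge $i\to j$ of $G$ with $i<j$
belongs to $H(G)$.

\medskip\noindent\textbf{Edge reversal.}
For an edge $y\to z$ of $G$, put $U=(\Pa_y(G)\cup\Pa_z(G))\setminus\{y\}$. The
\emph{reversal} of this edge produces the graph $G'$ with
\[
\Pa_z(G')=U,\qquad \Pa_y(G')=U\cup\{z\},
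\]
and all other parent sets unchanged. We allow a reversal only when $U$ contains
no descendant of $y$. Then $G'$ is a DAG: list the nondescendants of $y$, then
$z$ and $y$, then the remaining nodes, with the first and last groups in an
order consistent with $G$.

\begin{lemma}\label{lem:detour}
Finitely many reversals turn any DAG $G$ into a subgraph of $H(G)$, and they can
be chosen so that each satisfies $U\cup\{z\}\subseteq\Pa_y(H(G))$.
\end{lemma}

\begin{proof}
If $G$ is consistent with $\tau$, then $G\subseteq H(G)$. Otherwise let $y$ be
the largest node that has a smaller child. Let $w<y$ be its smallest descendant,
and let $z$ be the second node of a longest directed path from $y$ to $w$. A
descendant of $y$ in $U$ would give a cycle or a longer path, so $y\to z$ may be
reversed. Call the result $G'$.

The set $C=U\cup\{y,z\}$ is the union of the families of $y$ and $z$, both in
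$G$ and in $G'$. Its members are ancestors of $w$ in $G$. By the choice of $y$,
no edge of $G$ enters $[y]$ from outside. Hence $C\subseteq[y]$.

We claim that $H(G')\subseteq H(G)$, and we compare the edges into each node
$j$.

\textbf{Case 1: $j<w$.} Neither $y$ nor $z$ lies in $A_j(G)$. All nodes of
$A_j(G)$ therefore keep their parents, and $M_j(G')=M_j(G)$.

\textbf{Case 2: $j\ge w$.} Now $C\subseteq A_j(G)$, so $A_j(G)$ is closed under
taking parents in $G'$ and contains $A_j(G')$. Thus any edge of $M_j(G')$ that
is missing from $M_j(G)$ has both ends in $C$. In $M_j(G)$, the node $y$ is
joined to all other nodes of $C$, because it lies in both old families. Suppose
that a walk in $M_j(G')$ as in \eqref{eq:walk} steps from $a$ to $b$ along a
missing edge. Replace this step by $a,y,b$, which is permitted since
$y\ge b\ge j$. Doing so for every such step gives a walk in $M_j(G)$ as in
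\eqref{eq:walk}. This proves the claim.

The parents $U\cup\{z\}$ of $y$ in $G'$ are smaller than $y$, so they lie in
$\Pa_y(H(G'))\subseteq\Pa_y(H(G))$. Now repeat the construction with $G'$. Nodes
larger than $y$ have kept their children, and $y$ has one child fewer. Hence the
pair $(y,\text{number of children of }y)$ decreases lexicographically, and the
process stops. The final DAG is consistent with $\tau$, and by the claim it is
contained in $H(G)$.
\end{proof}

\begin{remark}[Meek's conjecture]
Lemma~\ref{lem:detour} also recovers the theorem of \citet{C02} that it
replaces. Suppose that $\CI(\widetilde G)\subseteq\CI(G)$, and take $\tau$
consistent with $\widetilde G$. Then
$H(G)\subseteq H(\widetilde G)=\widetilde G$. Each reversal amounts to adding
edges until $y\to z$ is covered, meaning $\Pa_z=\Pa_y\cup\{y\}$, and then
flipping that edge. So additions and covered edge reversals lead from $G$ to a
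subgraph of $\widetilde G$, and further additions lead to $\widetilde G$.
\end{remark}

\subsection{Proofs in Section~\ref{sec:ident}}\label{app:ident}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Label the nodes so that $\sigma^*=(1,\dots,p)$. Since $\sigma^*$ maximizes all
the $\psi^{(k)}$ and $F$ is strictly increasing, the maximizers of $\Psi$ are
the admissible orderings, and $\sigma^*$ is one of them. An admissible ordering
respects every essential arrow. It therefore puts $1$ and $2$ before $3$ and
lists $3,\dots,p$ in increasing order, so it is $\sigma^*$ or $\sigma^\dagger$.

To see that $\sigma^\dagger$ is admissible, flip the edge $1\to2$ in $G^{(k)}$
if it is present. The result is consistent with $\sigma^\dagger$. In both
graphs, nodes $1$ and $2$ have at most one parent and so are never colliders,
while every other node keeps its parents and its descendants. Hence the same
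sets block the same paths, and the two graphs are Markov equivalent.
\end{proof}

\subsection{Proofs in Section~\ref{sec:bayes}}

\subsubsection{A tail bound and two score comparisons}

\begin{lemma}\label{lem:angle}
Let $(\sY,\sZ,\sX_S)$ be centered Gaussian with nonsingular covariance, and let
$r$ be the partial correlation of the scalars $\sY,\sZ$ given $\sX_S$. Take
$N+|S|$ independent observations, where $N\ge3$. Let $\hat r$ be the cosine of
the angle between the residual vectors of $Y$ and $Z$ after regression on $X_S$.
For $\delta\in(0,1)$, put $q=(1-\delta^2)^{(N-2)/2}$.
\begin{itemize}
\item[(i)] If $r=0$, then $\bbP(|\hat r|>\delta)\le q$.
\item[(ii)] For any $r$, $\bbP(|\hat r|<|r|-2\delta)\le2q$.
\end{itemize}
\end{lemma}

\begin{proof}
As in \citet{F24}, condition on $X_S$ and choose an orthonormal basis of the
orthogonal complement of its columns. Up to positive scale factors, the
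residuals become vectors $u,v\in\bbR^N$ whose coordinate pairs are independent
and bivariate normal, with mean zero, unit variances and correlation $r$.

If $r=0$, condition on $v$ and rotate it onto the first axis. Then
$\hat r^2=u_1^2/\|u\|^2\le(u_1^2+u_2^2)/\|u\|^2$. The last ratio has the
$\mathrm{Beta}(1,(N-2)/2)$ law, so it exceeds $\delta^2$ with probability $q$.
This proves (i).

In general, $u-rv$ is independent of $v$, and $v-ru$ is independent of $u$. By
(i), with probability at least $1-2q$ both pairs have cosine at most $\delta$ in
absolute value. On this event we may assume by symmetry that $\|u\|\le\|v\|$, so
that $\|u-rv\|\le2\|v\|$. Then
\[
|r|\,\|v\|^2\le|\langle u,v\rangle|+|\langle u-rv,v\rangle|
\le(|\hat r|+2\delta)\|v\|^2.\qedhere
\]
\end{proof}

From now on we omit the superscript $(k)$ when the source is fixed.

\begin{lemma}\label{lem:local}
Let (A1)--(A4) hold and let $n\ge4d+2$. With probability at least $1-3K/p^2$,
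the following hold for every source and every node $j$.
\begin{itemize}
\item[(a)] If $S\subseteq T\subseteq[p]\setminus\{j\}$, $|T|\le2d$ and
$\sX_j\indep\sX_{T\setminus S}\mid\sX_S$, then
\[
\phi_j(T)\le\phi_j(S)-t\,|T\setminus S|\log p.
\]
\item[(b)] If $\sigma\in\bbS^p$, $S\subseteq P_j^\sigma$, $|S|\le d$, and $S$
does not contain $S^*=\Pa_j(G_\sigma)$, then $\phi_j(S)<\phi_j(S\cup S^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $k$ and define $\delta$ by $1-\delta^2=p^{-2\rho/n_k}$. We apply
Lemma~\ref{lem:angle} only with $|S|\le2d-1$. Then $N-2\ge n_k/2$, so
$q\le p^{-\rho/2}=p^{-2d-3}$. Recall that adding one regressor multiplies a
residual sum of squares by $1-\hat r^2$, where $\hat r$ is its sample partial
correlation with the response.

For (a), we may add the variables one at a time, since the conditional
independence holds at each stage. So let $T=S\cup\{i\}$ with $i\notin S$. By
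Lemma~\ref{lem:angle}(i) and (A3), except with probability at most $q$,
\[
\phi_j(T)-\phi_j(S)\le-\xi-\frac{(\alpha+1)n_k}{2}\log(1-\delta^2)
\le\bigl(\rho(\alpha+1)-c_0\bigr)\log p\le-t\log p.
\]

For (b), put $s=|S^*\setminus S|\ge1$ and $h=\sqrt{c_0\log p/(\alpha n_k)}$.
Combine the missing parents into the single regressor
$\sZ=\sum_{i\in S^*\setminus S}(B_\sigma)_{ij}\sX_i$. The variable $\sX_j$ is
the sum of $\sZ$, a linear function of $\sX_S$, and noise independent of
$(\sZ,\sX_S)$. By (A1) and (A4), the partial correlation of $\sX_j$ and $\sZ$
given $\sX_S$ therefore satisfies
\[
r^2=\frac{\Var(\sZ\mid\sX_S)}{\Var(\sX_j\mid\sX_S)}
\ge\frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}
\sum_{i\in S^*\setminus S}(B_\sigma)_{ij}^2\ge16sh^2.
\]
Also $\delta^2\le2\rho\log p/n_k\le h^2$, because $2\alpha\rho\le c_0$. By
Lemma~\ref{lem:angle}(ii), except with probability at most $2q$, we have
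$|\hat r|\ge4\sqrt s\,h-2h\ge2\sqrt s\,h$. The data vector $Z$ lies in the span
of the columns in $S^*$, so
$R_j(S\cup S^*)\le(1-\hat r^2)R_j(S)\le e^{-4sh^2}R_j(S)$. Since
$\xi\le(c_0+1)\log p$ and $c_0>1$,
\[
\phi_j(S\cup S^*)-\phi_j(S)\ge-s\xi+2\alpha n_ksh^2\ge s(c_0-1)\log p>0.
\]

The set $[p]\setminus\{j\}$ has at most $p^\ell$ subsets of size at most $\ell$,
as one sees by padding a list with copies of $j$. Thus (a) involves at most
$p^{2d+1}$ triples $(j,i,S)$. In (b), the coefficients of $\sZ$ come from the
regression of $\sX_j$ on $\sX_{S^*}$, so the event depends only on $(j,S^*,S)$.
There are again at most $p^{2d+1}$ such triples. The total failure probability
is at most $3Kp^{2d+1}p^{-2d-3}=3K/p^2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

We work on the event of Lemma~\ref{lem:local}. Fix a source $k$, write
$G^*=G^{(k)}$, and label the nodes so that $\tau=(1,\dots,p)$.

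For (1), let $S^*=\Pa_j(G_\tau)$, and let $S\ne S^*$ be a subset of $P_j^\tau$
with $|S|\le d$. Lemma~\ref{lem:local} gives
$\phi_j(S)\le\phi_j(S\cup S^*)\le\phi_j(S^*)$, with at least one strict
inequality. Summing over the nodes proves (1), and so $\psi(\tau)=\phi(G_\tau)$.

For (2), recall that a Gaussian regression coefficient $(B_\tau)_{ij}$ vanishes
exactly when $\sX_i\indep\sX_j\mid\sX_{[j]\setminus\{i,j\}}$. Faithfulness thus
gives $H(G^*)=G_\tau$. By Lemma~\ref{lem:detour}, reversals with $|U|+1\le d$
turn $G^*$ into a subgraph of $G_\tau$.

Consider one of these reversals, from an I-map $G$ to $G'$, and abbreviate
$\Pa_y=\Pa_y(G)\subseteq U$ and $\Pa_z=\Pa_z(G)\subseteq U\cup\{y\}$. The set
$U$ consists of nondescendants of $y$, and $U\cup\{y\}$ consists of
nondescendants of $z$. By (F1),
\begin{equation}\label{eq:ci}
f(x_y\mid x_{\Pa_y})=f(x_y\mid x_U),\qquad
f(x_z\mid x_{\Pa_z})=f(x_z\mid x_U,x_y).
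\end{equation}
The product of these two factors equals $f(x_z\mid x_U)f(x_y\mid x_U,x_z)$, so
$G'$ is again an I-map. The residual sums of squares have the same symmetry:
\[
R_y(U)\,R_z(U\cup\{y\})=(1-\hat r^2)\,R_y(U)\,R_z(U)=R_z(U)\,R_y(U\cup\{z\}),
\]
where $\hat r$ is the sample partial correlation of $y$ and $z$ given $U$. This
identity, together with \eqref{eq:ci} and Lemma~\ref{lem:local}(a), gives
\begin{equation}\label{eq:step}
\begin{split}
\phi(G')-\phi(G)
&=\bigl[\phi_y(U)-\phi_y(\Pa_y)\bigr]
 +\bigl[\phi_z(U\cup\{y\})-\phi_z(\Pa_z)\bigr]\\
&\le-t\,(|G'|-|G|)\log p.
\end{split}
\end{equation}
Here $|G'|\ge|G|$, with equality only if $\Pa_y=U$ and $\Pa_z=U\cup\{y\}$. In
that case both brackets vanish, and the only change is the direction of an edge
that lies in no v-structure of either graph. So $G$ and $G'$ then have equal
scores and, by (F3), are Markov equivalent.

The sequence starts at the I-map $G^*$, so it ends at an I-map contained in
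$G_\tau$. By (F1) and the uniqueness of regression coefficients, every I-map
consistent with $\tau$ contains $G_\tau$. The sequence therefore ends at
$G_\tau$ itself. It follows that $m_k(\tau)\ge0$, and summing \eqref{eq:step}
yields
\[
\psi(\tau)=\phi(G_\tau)\le\phi(G^*)-t\,m_k(\tau)\log p.
\]
If $m_k(\tau)=0$, no step adds an edge. Then $\psi(\tau)=\phi(G^*)$ and $G_\tau$
is Markov equivalent to $G^*$, so $\tau\in\cA_k$. Conversely, let $\tau$ be
consistent with a DAG Markov equivalent to $G^*$. That DAG is an I-map, so it
contains $G_\tau$, and by (F3) it has $|G^*|$ edges. Hence $m_k(\tau)=0$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

For large $n$, (A2) gives $n\ge4d+2$ and $3K\le p$, so the conclusions of
Proposition~\ref{prop:gap} hold with probability at least $1-p^{-1}$. Each
$\psi^{(k)}$ is then maximized exactly on $\cA_k$. By \eqref{eq:post}, $\pi$
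satisfies Definition~\ref{def:score} with $F(x)$ a positive multiple of
$\exp(x_1+\dots+x_K)$. For $\sigma\in\cA$ and $\tau\notin\cA$, at least one
$m_k(\tau)$ is positive, and
\[
\log\mathrm{BF}^\alpha_{\sigma,\tau}
=\sum_{k=1}^K\bigl(\psi^{(k)}(\sigma)-\psi^{(k)}(\tau)\bigr)
\ge t\sum_{k=1}^Km_k(\tau)\log p\ge t\log p.
\]
This proves both parts. \qed

\end{document}
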